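\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\rmd}{\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for an Upwind Finite-Difference Scheme for One-Dimensional Periodic Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Inoue, Hamamuki, Ito, Kashiwabara, Saito, and Yoshida for an upwind scheme for one-dimensional periodic Hamilton--Jacobi--Bellman equations with a compact control set.
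The proof rests on two facts: the scheme is monotone under the Courant--Friedrichs--Lewy (CFL) condition, and its action on a parabola is explicit.
Comparison with parabolas gives convergence of the value function without the theory of viscosity solutions.
For data that are twice continuously differentiable in space, uniformly in the control, it also gives discrete semiconcavity and convergence of both one-sided difference quotients wherever the value function is differentiable in space.
If, in addition, the continuous pointwise minimizer is unique, every selection of discrete controls converges at all such points.
The original control theorem required a stronger mesh condition and gave almost-everywhere convergence along a subsequence; here the usual CFL condition suffices and the whole sequence converges.
\end{abstract}

\section{Introduction}

A numerical method for a Hamilton--Jacobi--Bellman (HJB) equation produces an approximate optimal cost and, through the minimization performed at each node, an approximate feedback control~\cite{FS,KD}.
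This paper concerns the explicit upwind scheme studied in \cite{WGT,SG,Inoue}, on a one-dimensional periodic domain and with a compact control set.

The two outputs call for different arguments.
Convergence of the cost is usually obtained from the theory of monotone schemes for viscosity solutions~\cite{CL,BS}.
The control depends on difference quotients at the scale of the mesh, which uniform convergence does not determine.
Dupuis and Szpiro~\cite{DS} proved feedback convergence for a class of Markov-chain approximations on regions where the optimal feedback is smooth.
Discrete semiconcavity has been used for several other schemes to go beyond such regions~\cite{LT,GJ,ACC,Soga}.
For the present scheme, Inoue et al.~\cite{Inoue} proved an error estimate for classical solutions with H\"older continuous derivatives.
For spatially $\calC^2$ data and under a strengthened CFL condition, they also proved $L^1$ convergence of the difference quotients and, when the continuous minimizer is unique, almost-everywhere convergence of the controls along a subsequence.
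We keep their plan of combining value convergence with discrete semiconcavity, and carry out both parts by comparing the numerical solution with parabolas.

The first simplification is in the convergence of the value function.
The proof in \cite{Inoue} uses the well-posedness theorem for viscosity solutions, the Barles--Souganidis theorem, and a comparison principle for semicontinuous solutions with a relaxed terminal condition.
We replace all three by one backward induction, which encloses the numerical solution between two parabolas centered at an arbitrary point.
As in \cite{Inoue}, only continuous data, spatially Lipschitz dynamics, and the CFL condition are needed.

The second simplification is in the convergence of the difference quotients for spatially $\calC^2$ data.
In \cite{Inoue}, semiconcavity comes from a three-point recurrence for the second differences, whose weights are made nonnegative by strengthening the CFL condition.
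Total-variation bounds and spatial averaging then give $L^1$ convergence, and a subsequence is extracted.
Our observation is that, once the control is chosen, the update at a node reads only two adjacent values, and a parabola can touch a semiconcave grid function from above at both.
It is therefore enough to apply the scheme to that parabola.
The same parabola bounds the slope and identifies its limit, so that variation bounds, averaging, and the subsequence are no longer needed.
The usual CFL condition suffices throughout.

Section~\ref{sec:setting} sets up the problem and the scheme.
Section~\ref{sec:results} states the results and describes the origin of the ideas used, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.}
Functions on $\Omega\coloneqq\bbR/2\bbZ$ are treated as $2$-periodic functions on $\bbR$.
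We write $\|\cdot\|$ for the supremum norm, $r^+\coloneqq\max\{r,0\}$, and $r^-\coloneqq\min\{r,0\}$.
The spatial mesh width is $h$, the time step is $\tau$, and
\[
D^\pm U(x)\coloneqq\pm\frac{U(x\pm h)-U(x)}{h},
\qquad
\delta^2U(x)\coloneqq\frac{U(x+h)-2U(x)+U(x-h)}{h^2}.
\]
A \emph{parabola} is a polynomial of degree at most two.

\section{Problem Formulation and Numerical Scheme}\label{sec:setting}

The problem, the scheme, and the assumptions on the data are those of \cite{Inoue}.

\subsection{HJB Equation}

\begin{assumption}[Basic conditions]\label{as:basic}
The set $E\subset\bbR^m$ is compact and nonempty.
The functions $f,g:\Omega\times E\to\bbR$ and $v_T:\Omega\to\bbR$ are continuous, and there is $L>0$ with $|f(x,a)-f(y,a)|\le L|x-y|$ for all $x,y\in\bbR$ and $a\in E$.
\end{assumption}

Put $F_0\coloneqq\|f\|$, fix $T>0$, and let $\calE$ be the set of measurable maps $[0,T]\to E$.
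The value function is
\begin{equation}\label{eq:value}
v(x,t)\coloneqq\inf_{a\in\calE}\left\{\int_t^Tg(X(s),a(s))\,\rmd s+v_T(X(T))\right\},
\end{equation}
where $X'=f(X,a)$ and $X(t)=x$.

We need two elementary properties of $v$.
First, it is $2$-periodic in $x$ and uniformly continuous.
Periodicity is inherited from the data.
By Gronwall's inequality, trajectories with a common control that start from $(x,t)$ and $(y,t')$ stay within $e^{LT}(|x-y|+F_0|t-t'|)$ of each other, so the costs in \eqref{eq:value} have a modulus of continuity independent of the control.
Second, splitting the cost at a time $r\in[t,T]$ and minimizing first over the part of the control after $r$ gives the dynamic programming principle
\begin{equation}\label{eq:DPP}
v(x,t)=\inf_{a\in\calE}\left\{\int_t^rg(X(s),a(s))\,\rmd s+v(X(r),r)\right\}.
\end{equation}
The associated HJB equation, which we use only in Theorem~\ref{thm:rate}, is
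\begin{equation}\label{eq:HJB}
-\partial_tv=H(x,\partial_xv),
\qquad
H(x,p)\coloneqq\min_{a\in E}\{f(x,a)p+g(x,a)\}.
\end{equation}

\subsection{Upwind Finite-Difference Scheme}

For positive integers $N_x$ and $N_t$, let $h\coloneqq2/N_x$, $\tau\coloneqq T/N_t$, $t_j\coloneqq j\tau$, and $\Gamma\coloneqq-1+h\bbZ$.
For any $U:\Gamma\to\bbR$, periodic or not, define
\begin{align*}
S_aU(x)&\coloneqq U(x)+\tau\bigl[f^+(x,a)D^+U(x)+f^-(x,a)D^-U(x)+g(x,a)\bigr],\\
SU(x)&\coloneqq\min_{a\in E}S_aU(x).
\end{align*}
The numerical values and controls are the $2$-periodic grid functions given by
\begin{equation}\label{eq:scheme}
V^{N_t}=v_T|_\Gamma,\qquad
V^{j-1}=SV^j\quad(1\le j\le N_t),\qquad
A^j(x)\in\argmin_{a\in E}S_aV^j(x)\quad(0\le j\le N_t).
\end{equation}
The minimizers exist by compactness and may be selected arbitrarily; the values $V^j$ do not depend on the selection.
The CFL condition is
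\begin{equation}\label{eq:CFL}
\tau F_0\le h.
\end{equation}

The proofs use two properties of the scheme.
Under \eqref{eq:CFL}, the quantity $S_aU(x)-\tau g(x,a)$ is a convex combination of $U(x)$ and one neighboring value, the latter having weight $\tau|f(x,a)|/h$.
Hence the scheme is monotone:
\begin{equation}\label{eq:monotone}
U\le W\quad\Longrightarrow\quad S_aU\le S_aW.
\end{equation}
Next, a parabola $P$ satisfies $D^\pm P=P'\pm\frac h2P''$, so that
\begin{equation}\label{eq:parabola}
S_aP=P+\tau\left[f(\cdot,a)P'+\frac h2|f(\cdot,a)|P''+g(\cdot,a)\right].
\end{equation}
The term containing $P''$ is the familiar numerical diffusion of upwinding.

\section{Convergence Results}\label{sec:results}

We begin with the estimate for classical solutions, which is \cite[Theorem~1]{Inoue}.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:basic} hold, and let $v$ be a classical solution of \eqref{eq:HJB} on $\bbR\times(0,T)$ whose first derivatives extend continuously to $\bbR\times[0,T]$.
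Suppose that, for some $\eta\in(0,1]$, $\partial_tv$ is $\eta$-H\"older in $t$ with constant $\Lambda_t$ and $\partial_xv$ is $\eta$-H\"older in $x$ with constant $\Lambda_x$, each uniformly in the other variable.
Then, on every mesh satisfying \eqref{eq:CFL},
\[
\max_{x\in\Gamma,\ 0\le j\le N_t}|V^j(x)-v(x,t_j)|\le T\bigl(\Lambda_t\tau^\eta+F_0\Lambda_xh^\eta\bigr).
\]
\end{theorem}

By periodicity, H\"older bounds on one spatial period give bounds on $\bbR$ with at most twice the constant.

The remaining results do not assume a classical solution.
Call a sequence of meshes \emph{admissible} if $h_k\to0$, $\tau_k\to0$, and \eqref{eq:CFL} holds for all large $k$.
For $x\in\bbR$, let $\pi_kx$ be the node of the $k$th grid with $-h_k/2\le x-\pi_kx<h_k/2$.
Extend the solution on the $k$th mesh to $\bbR\times[0,T]$ by
\[
V_k(x,t)\coloneqq V^j(\pi_kx),\qquad
D^\pm V_k(x,t)\coloneqq D^\pm V^j(\pi_kx),\qquad
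A_k^*(x,t)\coloneqq A^j(\pi_kx),
\]
where $j=\lfloor t/\tau_k\rfloor$.

\begin{proposition}\label{prop:value}
Under Assumption~\ref{as:basic}, $V_k\to v$ uniformly on $\Omega\times[0,T]$ along every admissible sequence of meshes.
\end{proposition}

The difference quotients require smoother data.

\begin{assumption}[Spatial regularity]\label{as:smooth}
The derivatives $\partial_xf$, $\partial_{xx}f$, $\partial_xg$, and $\partial_{xx}g$ exist and are continuous on $\Omega\times E$, and $v_T\in\calC^2(\Omega)$.
\end{assumption}

Under this assumption, put $F_1\coloneqq\|\partial_xf\|$, $F_2\coloneqq\|\partial_{xx}f\|$, $G_2\coloneqq\|\partial_{xx}g\|$, and
\[
C_{\mathrm{sc}}\coloneqq e^{(3F_1+F_2)T}\bigl(\|v_T''\|+TG_2\bigr).
\]
Let $\calD$ be the set of points of $\Omega\times[0,T]$ at which $\partial_xv$ exists.

\begin{proposition}\label{prop:gradient}
Let Assumptions~\ref{as:basic} and \ref{as:smooth} hold.
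Then $v(\cdot,t)$ is $C_{\mathrm{sc}}$-Lipschitz for every $t$, and $\calD$ has full measure.
Along every admissible sequence of meshes, $D^+V_k$ and $D^-V_k$ converge to $\partial_xv$ at every point of $\calD$, and in $L^q(\Omega\times(0,T))$ for $1\le q<\infty$.
\end{proposition}

For the controls, the limit must be unambiguous.

\begin{assumption}[Unique minimizer]\label{as:unique}
For each $(x,p)\in\Omega\times\bbR$, the function $a\mapsto f(x,a)p+g(x,a)$ has exactly one minimizer $a^*(x,p)$ in $E$.
\end{assumption}

\begin{theorem}\label{thm:control}
Let Assumptions~\ref{as:basic}--\ref{as:unique} hold.
For every admissible sequence of meshes and every selection of the minimizers in \eqref{eq:scheme},
\[
\lim_{k\to\infty}A_k^*(x,t)=a^*(x,\partial_xv(x,t))
\]
at every point $(x,t)$ of the full-measure set $\calD$.
\end{theorem}

Proposition~\ref{prop:value} is \cite[Proposition~2]{Inoue}.
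Proposition~\ref{prop:gradient} and Theorem~\ref{thm:control} contain \cite[Proposition~3 and Theorem~2]{Inoue}, which assume the stronger condition $\tau_kF_0/h_k+\tau_kF_1\le1$.
The subsequence and the full-measure set in that theorem can be taken to be the whole sequence and $\calD$, neither of which depends on the selected minimizers.

\begin{remark}[Origin of the arguments]
The use of periodicity to bound slopes by the semiconcavity constant comes from \cite{Inoue}.
Freezing the minimizing control of the central node is a standard step in semiconcavity proofs, used in \cite{ACC,Inoue}.
What we add to it is the reduction to a parabola touching at two nodes.
The two-point estimate \eqref{eq:two-point} below is a form of doubling of variables~\cite{CL}, applied directly to \eqref{eq:DPP}.
It is also an analytic counterpart of mean-square estimates between a controlled Markov chain and a trajectory, such as \cite[Lemma~2.1]{Soga} and \cite[Lemma~3.4]{Averboukh}.
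Passing to the limit in a supporting inequality is classical in convex analysis and in the theory of semiconcave functions~\cite{Rockafellar,CS}.
Soga~\cite[Theorem~2.6]{Soga} used discrete semiconcavity to obtain convergence of difference quotients at points of differentiability, for a Lax--Friedrichs-type scheme with a Tonelli Hamiltonian.
The proof of Theorem~\ref{thm:rate} and the final compactness step for Theorem~\ref{thm:control} are standard and agree in substance with those in \cite{Inoue}.
No result of these works is assumed below.
\end{remark}

\section{Proofs of the Convergence Results}\label{sec:proofs}

We treat the values, the difference quotients, and the controls in turn.
After discarding finitely many meshes, we may assume \eqref{eq:CFL} throughout.

\subsection{Convergence of the Value Function}

For a classical solution, it suffices to add up the truncation errors.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
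The operator $S$ is monotone and commutes with adding constants, so $\|SU-SW\|\le\|U-W\|$ for bounded $U$ and $W$.
By continuity, \eqref{eq:HJB} also holds at $t=T$.
Put $v^j\coloneqq v(\cdot,t_j)|_\Gamma$ and
\[
W^j\coloneqq v^j+\tau H(\cdot,\partial_xv(\cdot,t_j))=v^j-\tau\,\partial_tv(\cdot,t_j)
\qquad(1\le j\le N_t).
\]
The mean value theorem, in $x$ and in $t$ respectively, gives $\|Sv^j-W^j\|\le\tau F_0\Lambda_xh^\eta$ and $\|W^j-v^{j-1}\|\le\Lambda_t\tau^{1+\eta}$.
Therefore
\[
\|V^{j-1}-v^{j-1}\|\le\|V^j-v^j\|+\tau\bigl(\Lambda_t\tau^\eta+F_0\Lambda_xh^\eta\bigr).
\]
Summing from $V^{N_t}=v^{N_t}$ proves the estimate.
\end{proof}

In general, we compare the numerical value at a node $x$ with the exact value at every point $y$.
This freedom lets $y$ follow an exact trajectory during the induction.

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Fix $\varepsilon>0$.
Since $g$ and $v_T$ are bounded and uniformly continuous, there is $\lambda>0$ such that
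\begin{equation}\label{eq:modulus}
|g(x,a)-g(y,a)|,\ |v_T(x)-v_T(y)|\le\varepsilon+\lambda(x-y)^2
\qquad(x,y\in\bbR,\ a\in E).
\end{equation}
Put $B\coloneqq2L+L^2T$, $C\coloneqq F_0+3B+3$, $\varepsilon_j\coloneqq\varepsilon(1+T-t_j)$, and $\lambda_j\coloneqq\lambda e^{C(T-t_j)}$.
We claim that
\begin{equation}\label{eq:two-point}
|V^j(x)-v(y,t_j)|\le\varepsilon_j+\lambda_j\bigl((x-y)^2+h\bigr)
\qquad(x\in\Gamma,\ y\in\bbR).
\end{equation}
With $y=x$, this bounds the nodal error by $\varepsilon(1+T)+\lambda e^{CT}h$.
The proposition follows, because $\varepsilon$ is arbitrary, $\lambda$ does not depend on the mesh, and $v$ is uniformly continuous.

For $j=N_t$, the claim follows from \eqref{eq:modulus}.
Assume it at level $j\ge1$, and fix $x$ and $y$.
By \eqref{eq:scheme} and \eqref{eq:DPP},
\begin{equation}\label{eq:infima}
\begin{aligned}
V^{j-1}(x)&=\inf_{a\in\calE}\ \frac1\tau\int S_{a(s)}V^j(x)\,\rmd s,\\
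v(y,t_{j-1})&=\inf_{a\in\calE}\left\{\int g(X(s),a(s))\,\rmd s+v(z,t_j)\right\},
\end{aligned}
\end{equation}
where the integrals are over $[t_{j-1},t_j]$, the trajectory starts at $X(t_{j-1})=y$, and $z\coloneqq X(t_j)$.
The first infimum is attained by a constant control.
It suffices to compare the two minimized expressions for each fixed $a\in\calE$.

By the induction hypothesis, $V^j$ lies between the parabolas
\[
\xi\longmapsto v(z,t_j)\pm\bigl[\varepsilon_j+\lambda_j\bigl((\xi-z)^2+h\bigr)\bigr].
\]
Apply $S_{a(s)}$ at $x$, use \eqref{eq:monotone} and \eqref{eq:parabola}, and average over $s$.
With $w\coloneqq\int f(x,a(s))\,\rmd s$, we obtain
\begin{multline}\label{eq:step}
\left|\frac1\tau\int S_{a(s)}V^j(x)\,\rmd s-\int g(x,a(s))\,\rmd s-v(z,t_j)\right|\\
\le\varepsilon_j+\lambda_j\bigl[(x-z)^2+2w(x-z)+h+\tau F_0h\bigr].
\end{multline}
Put $d\coloneqq|x-y|$ and $R\coloneqq d^2+h$.
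Then $|x-X(s)|\le d+h$ by \eqref{eq:CFL}, and $(d+h)^2\le(1+h)R\le3R$ by the Cauchy--Schwarz inequality and $h\le2$.
Since
\[
x-z+w=x-y+\int\bigl[f(x,a(s))-f(X(s),a(s))\bigr]\,\rmd s,
\]
it follows that
\[
(x-z)^2+2w(x-z)\le(x-z+w)^2\le\bigl(d+\tau L(d+h)\bigr)^2\le d^2+3\tau BR.
\]
By \eqref{eq:modulus}, replacing $g(x,a(s))$ by $g(X(s),a(s))$ in \eqref{eq:step} adds at most $\tau(\varepsilon+3\lambda R)$.
The two expressions in \eqref{eq:infima} therefore differ by at most
\[
\varepsilon_j+\lambda_j(R+3\tau BR+\tau F_0h)+\tau(\varepsilon+3\lambda R)
\le\varepsilon_{j-1}+\lambda_j(1+C\tau)R
\le\varepsilon_{j-1}+\lambda_{j-1}R.
\]
This proves \eqref{eq:two-point} at level $j-1$.
\end{proof}

\subsection{Convergence of the One-Sided Difference Quotients}

We first construct the touching parabolas.
They are used to propagate semiconcavity and then to identify the limit of the slopes.

\begin{lemma}[Touching parabolas]\label{lem:touch}
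Let $U:\Gamma\to\bbR$ be $2$-periodic with $\delta^2U\le K$.
Fix $x\in\Gamma$ and one of the two signs, and put
\[
p\coloneqq D^\pm U(x)\mp\frac{Kh}2,
\qquad
P(y)\coloneqq U(x)+p(y-x)+\frac K2(y-x)^2.
\]
Then $P=U$ at $x$ and at $x\pm h$ for the chosen sign, $P\ge U$ on $\Gamma$, and $|p|\le K$.
\end{lemma}

\begin{proof}
The choice of $p$ gives the two equalities.
Since $\delta^2(P-U)\ge0$, the values of $P-U$ on $\Gamma$ form a convex sequence with two consecutive zeros, and such a sequence is nonnegative.
At the nodes $x+2$ and $x-2$, periodicity of $U$ turns this into $2p+2K\ge0$ and $-2p+2K\ge0$.
\end{proof}

\begin{lemma}[Discrete semiconcavity]\label{lem:sc}
Under Assumptions~\ref{as:basic} and \ref{as:smooth} and condition \eqref{eq:CFL}, we have $\delta^2V^j\le C_{\mathrm{sc}}$ on $\Gamma$ for $0\le j\le N_t$.
\end{lemma}

\begin{proof}
Let $U$ be $2$-periodic with $\delta^2U\le K$, where $K\ge0$.
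Fix $x\in\Gamma$, choose $a\in E$ with $SU(x)=S_aU(x)$, and write $f$ and $g$ for $f(\cdot,a)$ and $g(\cdot,a)$.
Take $P$ from Lemma~\ref{lem:touch}, with the plus sign if $f(x)\ge0$ and the minus sign otherwise.
Then $P$ agrees with $U$ at the two nodes on which $S_aU(x)$ depends.
Together with \eqref{eq:monotone}, this gives
\[
SU\le S_aU\le S_aP\quad\text{on }\Gamma,\qquad\text{with equality at }x.
\]
Hence $\delta^2(SU)(x)\le\delta^2(S_aP)(x)$.
Inserting $P'(y)=p+K(y-x)$ and $P''=K$ in \eqref{eq:parabola} yields
\[
\delta^2(S_aP)(x)=K+\tau\left[p\,\delta^2f(x)+K\,\frac{f(x+h)-f(x-h)}h+\frac{Kh}2\,\delta^2|f|(x)+\delta^2g(x)\right].
\]
The four terms in brackets are at most $KF_2$, $2KF_1$, $KF_1$, and $G_2$, respectively.
The first bound uses $|p|\le K$, and the third uses that $|f|$ is $F_1$-Lipschitz, so that $\delta^2|f|\le2F_1/h$.
Thus
\[
\delta^2(SU)\le\bigl(1+(3F_1+F_2)\tau\bigr)K+\tau G_2.
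\]
Starting from $\delta^2V^{N_t}\le\|v_T''\|$ and iterating at most $T/\tau$ times gives the bound $C_{\mathrm{sc}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
By Lemma~\ref{lem:sc}, we may apply Lemma~\ref{lem:touch} with $K=C_{\mathrm{sc}}$ at every time level of every mesh.
In particular, $|D^\pm V_k|\le K(1+h_k/2)\le2K$, and so
\[
|V_k(x,t)-V_k(y,t)|\le K(1+h_k/2)\,|\pi_kx-\pi_ky|.
\]
By Proposition~\ref{prop:value}, each $v(\cdot,t)$ is $K$-Lipschitz, and hence differentiable almost everywhere.
The set $\calD$ is Borel because $v$ is continuous, and it has full measure by Fubini's theorem.

Fix $(x,t)\in\calD$ and a sign, and put $p_k\coloneqq D^\pm V_k(x,t)\mp Kh_k/2\in[-K,K]$.
Lemma~\ref{lem:touch} gives
\[
V_k(y,t)\le V_k(x,t)+p_k(\pi_ky-\pi_kx)+\frac K2(\pi_ky-\pi_kx)^2
\qquad(y\in\bbR).
\]
By Proposition~\ref{prop:value}, every cluster point $p$ of $(p_k)$ satisfies
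\[
v(y,t)\le v(x,t)+p(y-x)+\frac K2(y-x)^2
\qquad(y\in\bbR).
\]
Equality holds at $y=x$, where both sides are differentiable, so $p=\partial_xv(x,t)$.
The bounded sequence $(p_k)$ therefore converges to $\partial_xv(x,t)$, and so does $D^\pm V_k(x,t)$.
Convergence in $L^q$ follows by dominated convergence.
\end{proof}

\subsection{Convergence of the Feedback Control}

It remains to pass to the limit in the discrete minimization.

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Fix $(x,t)\in\calD$, and put $p\coloneqq\partial_xv(x,t)$ and $a_k\coloneqq A_k^*(x,t)$.
By \eqref{eq:scheme}, $a_k$ minimizes
\[
\Phi_k(a)\coloneqq f^+(\pi_kx,a)D^+V_k(x,t)+f^-(\pi_kx,a)D^-V_k(x,t)+g(\pi_kx,a)
\]
over $E$.
Let $\bar a$ be a cluster point of $(a_k)$, and let $b\in E$.
Both difference quotients tend to $p$ by Proposition~\ref{prop:gradient}, and $f^\pm$ and $g$ are continuous.
Passing to the limit in $\Phi_k(a_k)\le\Phi_k(b)$ along indices with $a_k\to\bar a$ gives
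\[
f(x,\bar a)p+g(x,\bar a)\le f(x,b)p+g(x,b).
\]
Hence $\bar a=a^*(x,p)$ by Assumption~\ref{as:unique}.
Since $E$ is compact and $(a_k)$ has no other cluster point, $a_k\to a^*(x,p)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the one-dimensional periodic upwind scheme under the CFL condition, monotonicity and the identity \eqref{eq:parabola} give convergence of the values and, for spatially $\calC^2$ data, of the difference quotients.
When the continuous minimizer is also unique, every selection of discrete controls converges wherever the value function is differentiable in space.
The semiconcavity argument uses the fact that a fixed control reads only two adjacent nodes.
This is particular to one dimension, and the higher-dimensional question raised in \cite{Inoue} is not addressed here.

\end{document}
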